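# Unconditional Optimality of S-model Learning Automata with Fixed 2-state Bayesian Estimators: Three Actions Suffice, Two Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning automaton whose only memory is one 2-state Bayesian estimator per action is considered. Hara et al. showed that such an automaton is optimal when the threshold of the estimators separates the best action from all others. We ask how far this condition can be relaxed if the output function may be any time-invariant function of the posteriors. Environments are stationary, with responses in $[0,1]$ and a unique best action.

With two actions, one output function is optimal whenever the best action is no worse than the threshold, but none is optimal in all environments. Suppose the responses take two values symmetric about the threshold, and the mean penalties exceed it by $a$ and $b$, where $0<a<b$. Then the expected share of the worse action, averaged over the two labelings, has upper limit at least $a/(a+b)$. This constant is sharp.

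With three or more actions, one output function is optimal in every environment. Another has regret within any prescribed unbounded factor of $\log T$, provided that no mean equals the threshold.

## 1 Introduction

Learning automata (LA) are a basic model of reinforcement learning with limited resources [2]. The β-type LA of Hara and Abe [3] assigns a Bayesian estimator to each action. To save memory, Hara et al. [1] use estimators with two states, so that one number is stored per action. They prove optimality under the condition that a threshold $\hat\mu$, fixed by the design, lies between the best mean penalty and all the others. This condition could be due to the rule that selects actions, or to the information that the estimators discard.

The stored number is the cumulative payoff of the action relative to $\hat\mu$. In the simplest case it is successes minus failures. Several particular rules based on this score have been studied. The greedy rule settles on an action better than the threshold if there is one [6]. If all actions are worse, its frequencies are inversely proportional to their shortfalls [5]. Gilboa and Schmeidler [4] obtain optimal frequencies by moving the threshold, which requires further memory. Choice in proportion to the scores finds the best action when payoffs are positive [7].

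A different restriction is studied by Gore and Kalyanakrishnan [8]. They allow each action its full history but require an index that is frozen between choices, and they rule out polylogarithmic regret. Here the record is restricted and the selection rule is arbitrary.

In this study, we show that the answer depends on the number $r$ of actions.

- For $r=2$, we prove a sharp linear lower bound for every time-invariant rule. It applies when the responses take two values symmetric about $\hat\mu$ and both actions are worse than $\hat\mu$.
- For $r\ge3$, we remove the threshold condition altogether.
- For $r\ge3$, if no mean equals $\hat\mu$, we come within any unbounded factor of the logarithmic regret of unrestricted policies [9].

We know of no earlier lower bound covering all rules based on these scores, and of no such rule that is optimal without a condition on the threshold.

The lower bound uses a discrete form of the gradient maximum principle for elliptic equations in two variables [10, Ch. 12]. The constructions repeatedly test an incumbent against a challenger, as in Cover's finite-memory scheme [11], but they have no external clock. They also store messages in the scores. Action counts are used as registers in a related way in [12], for a different problem.

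## 2 Learning Automaton

**(1) Random Environment.** There are $r\ge2$ actions. The $n$-th choice of action $i$ yields a penalty $x_{i,n}\in[0,1]$. These variables are independent, and those of action $i$ have a common law with mean $c_i$. Arbitrary laws on $[0,1]$ form the *S-model*, and laws on $\{0,1\}$ form the *P-model*. As in [1], we always assume that $c_i$ has a unique minimizer $i_0$.

**(2) Learning Automaton.** In trial $t=0,1,\dots$, the LA chooses action $i$ with conditional probability $\phi_i(t)$ and observes its response. Let $N_i(t)$ be the number of choices of $i$ before trial $t$, and put
$$W(T)=E[T-N_{i_0}(T)].$$
In a fixed environment, the expected regret is within constant factors of $W(T)$.

**Definition 2.1.** The LA is *optimal* in an environment if $\phi_{i_0}(t)\to1$ almost surely.

By bounded convergence, optimality implies $W(T)=o(T)$.

## 3 2-state Bayesian Estimators and Output Functions

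**(1) Estimators.** Fix $0<\mu_1<\mu_2<1$ and $\gamma>0$. The estimator of action $i$ starts from $(\lambda_{i1},\lambda_{i2})=(1/2,1/2)$. When $i$ is chosen with response $x$, each $\lambda_{ij}$ is multiplied by $\{\mu_j^x(1-\mu_j)^{1-x}\}^\gamma$ and the vector is normalized. Put
$$\kappa=\log\frac{\mu_2(1-\mu_1)}{\mu_1(1-\mu_2)},\qquad \hat\mu=\frac1\kappa\log\frac{1-\mu_1}{1-\mu_2}\in(0,1).$$
The update adds $\gamma\kappa(\hat\mu-x)$ to $\log(\lambda_{i1}/\lambda_{i2})$. The posterior is therefore equivalent to the *score*
$$Z_i(t)=S_i(N_i(t)),\qquad S_i(n)=\sum_{k\le n}(\hat\mu-x_{i,k}).$$
Its steps have size at most 1 and mean $d_i=\hat\mu-c_i$. The condition of [1] reads $d_{i_0}>0>d_i$ for all $i\ne i_0$.

An *output function* is a Borel map $G$ from $\mathbb R^r$ to probability vectors, and the LA uses $\phi(t)=G(Z(t))$. The β-type selection rule is one example. The function $G$ has no access to $t$ or to the counts $N_i(t)$.

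**(2) Stages.** Both constructions below use the following functions of the score vector $z$. Let $M=\max_i|z_i|$. The *leader* is the least $i$ with $|z_i|=M$.

If $M<(2r)^8$, both constructions choose uniformly. Otherwise put $m_k=2^{2^k}$, and let $m=m_k$ be determined by $m\le M<m^2$. The *challenger* $s=s_k$ is the action congruent to $k$ modulo $r$.

The leader's score serves as a clock. Sampling the challenger at a rate set by this clock reveals the ratio of the two drifts. Acting on the verdict moves the challenger's score and erases the measurement, so the verdict is first copied into a third score.

**(3) The Output Function $G_1$.** Each trial is of one of three kinds.

- With probability $M^{-1/4}$ for each $i$, it is a *probe* of action $i$.
- If signals are enabled, then with probability $M^{-1/8}$ for each $i\ne s$, it is a *signal* to action $i$.
- With the remaining probability, it goes to the *main action*.

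A probe or signal simply chooses the action concerned. Uniform choices at small $M$ also count as probes. Put $w_i=\max(0,z_i+M^{7/10})$.

If some $w_i>0$, signals are disabled and the main action is drawn with probabilities proportional to $w_i$.

If all $w_i=0$, signals are enabled exactly when
$$2m\le M<3m\quad\text{and}\quad |z_s|<\tfrac43M^{3/4}.$$
In this case, say that the *flag is up* if at least two actions other than $s$ have $|z_i|>M^{4/5}$. The main action is $s$ if $M\ge3m$ and the flag is up. Otherwise it is the leader.

**(4) The Output Function $G_2$.** Let $r\ge3$. Fix a nondecreasing unbounded function $\psi$, however slowly growing, with $1\le\psi(m)\le\log m$ for $m\ge3$. Put $L=\psi(m)\log m$. Let $D\in[-3L,3L)$ be congruent to $z_s$ modulo $6L$.

Let $\ell$ be the leader, $\sigma$ the sign of $z_\ell$, and $j$ the least action outside $\{\ell,s\}$. The *stored bit* is $\lfloor z_j\rfloor \bmod 2$.

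**Rule 0.** If $M<3m$, choose the least $i$ with $|z_i|\ge m/2$.

If $M\ge3m$, choose $\ell$, with the following exceptions when $s\ne\ell$.

**Rule 1 (reset).** If $4m\le M<5m$ and $|D|>1$, choose $s$ with probability $m^{-1/2}$.

**Rule 2 (test).** If $6m\le M<7m$ and $|D|<2L$, choose $s$ with probability $L/m$.

**Rule 3 (copy).** If $8m\le M<9m$ and the stored bit differs from $\mathbf 1\{D>\sigma L\}$, choose $j$ with probability $m^{-1/2}$.

**Rule 4 (handover).** If $10m\le M<11m$ and the stored bit is 1, choose $s$.

## 4 Limits of Optimality

All statements hold for any fixed $\mu_1,\mu_2,\gamma$.

**Theorem 4.1.** Let $r=2$ and $0<a<b\le\eta\le\min(\hat\mu,1-\hat\mu)$. Let $\mathcal E$ be the environment with responses in $\{\hat\mu-\eta,\hat\mu+\eta\}$ and means $(\hat\mu+a,\hat\mu+b)$. Let $\mathcal E'$ be obtained by exchanging the actions, and write $W,W'$ for the two values of $W$. Every output function satisfies
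$$\limsup_{T\to\infty}\frac{W(T)+W'(T)}{2T}\ \ge\ \frac a{a+b}.$$
For the greedy rule, which chooses the larger score, both $W(T)/T$ and $W'(T)/T$ tend to $a/(a+b)$.

**Theorem 4.2.** If $r\ge3$, the LA with $G_1$ is optimal in every environment. If $r=2$, it is optimal whenever $c_{i_0}\le\hat\mu$.

**Theorem 4.3.** If $r\ge3$ and $c_i\ne\hat\mu$ for all $i$, the LA with $G_2$ is optimal and $W(T)=O(\psi(T)\log T)$. The implied constant depends on the environment and on $\psi$.

The first two theorems give the following at once.

**Corollary 4.1.** An output function that is optimal in every S-model environment exists if and only if $r\ge3$. If $\mu_1+\mu_2=1$, so that $\hat\mu=1/2$, the same holds for the P-model. In that P-model with $r=2$, the class $\{\min_i c_i\le1/2\}$ is the largest one, closed under exchanging the actions, on which some output function is optimal.

### 4.1 Two Actions

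Consider a walk on $\mathbb Z^2$ started at the origin. At $(x,y)$ it moves horizontally with an arbitrary probability $g(x,y)$, and vertically otherwise. A horizontal step is $+1$ with probability $p$ and $-1$ otherwise. A vertical step is $+1$ with probability $q$ and $-1$ otherwise.

**Lemma 4.1.** Fix $g$ and positive integers $x_0,y_0$. For $p,q\in(1/2,1]$, the probability that $x$ reaches $x_0$ before $y$ reaches $y_0$ is nondecreasing in $p$ and nonincreasing in $q$.

**[Proof of Lemma 4.1]**

Suppress every step that would take a coordinate below $-K$. The exit time is at most the sum of the passage times of two free walks to $x_0$ and $y_0$. Its tail is thus bounded uniformly in $g$, in $K$, and in $p,q$ bounded away from $1/2$. The probability of a given exit within $t$ steps is continuous in $p$, $q$ and finitely many values of $g$, and it does not depend on $K$ once $K>t$. It therefore suffices to treat finite $K$, with $0<g<1$ and $p,q<1$.

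Let $h(x,y)$ be the required probability when the walk starts from a point of
$$Q=\{-K\le x<x_0,\ -K\le y<y_0\}.$$
The boundary values are $h(x_0,y)=1$ and $h(x,y_0)=0$. Set $h(-K-1,y)=h(-K,y)$ and $h(x,-K-1)=h(x,-K)$. Define
$$\Delta_1h(x,y)=p\,h(x+1,y)+(1-p)h(x-1,y)-h(x,y),$$
and define $\Delta_2$ in the same way, using $y$ and $q$. On $Q$,
$$g\,\Delta_1h+(1-g)\Delta_2h=0.\tag{1}$$
Put $\rho=p/(1-p)$ and $u(x,y)=\rho^x\{h(x+1,y)-h(x,y)\}$. Then
$$\Delta_1h(x,y)=p\rho^{-x}\{u(x,y)-u(x-1,y)\}.\tag{2}$$

Suppose that $u$ has a negative minimum on $Q$, and take a minimizer $(x,y)$ with the least $x$. Since $u(x_0-1,\cdot)\ge0$, we have $x\le x_0-2$. Since $u(-K-1,\cdot)=0$, in all cases
$$u(x-1,y)>u(x,y)\quad\text{and}\quad u(x+1,y)\ge u(x,y).$$
By (2), $\Delta_1h(x,y)<0\le\Delta_1h(x+1,y)$. By (1), $\Delta_2h(x,y)>0\ge\Delta_2h(x+1,y)$. Hence $\Delta_2u(x,y)<0$.

However, $u(x,y\pm1)\ge u(x,y)$. This also holds at the boundary, where $u(x,y_0)=0$ and $u(x,-K-1)=u(x,-K)$. So $\Delta_2u(x,y)\ge0$, a contradiction.

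Thus $h$ is nondecreasing in $x$. The same argument for $1-h$, with the coordinates exchanged, shows that $h$ is nonincreasing in $y$. Replacing $(p,q)$ by $p'\ge p$ and $q'\le q$ in the operators therefore makes the left side of (1) nonnegative. So $h$ is a bounded submartingale along the new walk until exit, and optional stopping proves the lemma. ∎

**[Proof of Theorem 4.1]**

For $x,y>0$, let $H(x,y)$ be the probability in $\mathcal E$ that $-Z_1\ge x$ occurs before $-Z_2\ge y$. Define $H'$ likewise in $\mathcal E'$. Lemma 4.1, applied to $-Z/\eta$, gives $H'\ge H$.

Interpolate $N_1,N_2$ linearly, so that $N_1(T)+N_2(T)=T$ for real $T$. Fix $0<A<a$, $B>b$ and $\theta\in(0,1)$. By the strong law, both of the following hold in $\mathcal E$ with probability tending to 1:

- $-S_1$ reaches $A(1-\theta)T$ in fewer than $(1-\theta)T$ steps;
- $-S_2$ needs more than $\theta T$ steps to reach $B\theta T$.

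On this event, suppose that $-Z_2$ reaches its level first, at time $t$. Then $N_2(t)>\theta T$ and $N_1(t)<(1-\theta)T$. Whether $t\le T$ or $t>T$, it follows that $N_2(T)>\theta T$. Integrating over $\theta$ gives
$$\frac{W(T)}T\ge1-\int_0^1H\big(A(1-\theta)T,\,B\theta T\big)\,d\theta-o(1).\tag{3}$$
The same argument in $\mathcal E'$, followed by $H'\ge H$, gives
$$\frac{W'(T)}T\ge\int_0^1H\big(B(1-\theta)T,\,A\theta T\big)\,d\theta-o(1).\tag{4}$$

To compare the two integrals we average over scales. Put
$$F_R(\xi)=\frac1{\log R}\int_1^RH(x,\xi x)\,\frac{dx}x .$$
This is a nondecreasing function with values in $[0,1]$. Multiplying both limits of integration by a fixed constant changes it by $o(1)$ as $R\to\infty$. Average (3) and (4) against $dT/(T\log R)$ on $[1,R]$. By bounded convergence, the average of $(W+W')/T$ is at least
$$1-\int_0^1F_R\Big(\frac{B\theta}{A(1-\theta)}\Big)d\theta+\int_0^1F_R\Big(\frac{A\theta}{B(1-\theta)}\Big)d\theta-o(1).\tag{5}$$
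Almost everywhere, $F_R$ is a mixture of indicators of half-lines $(\xi,\infty)$ with $\xi\in[0,\infty]$. For such an indicator, the main term of (5) equals
$$\frac{A\xi}{A\xi+B}+\frac A{A+B\xi}
=1-\frac{B^2-A^2}{A^2+B^2+AB(\xi+1/\xi)}\ \ge\ \frac{2A}{A+B}.$$
Letting $A\to a$ and $B\to b$ proves the lower bound.

Under the greedy rule, a score moves only when it is at least the other score. The two running minima therefore differ by at most $\eta$. One of them tends to $-\infty$, so both do. In $\mathcal E$ they are asymptotic to $-aN_1(t)$ and $-bN_2(t)$, which gives $N_2(t)/t\to a/(a+b)$ almost surely. The case of $\mathcal E'$ is symmetric. ∎

### 4.2 Optimality without the Threshold Condition

We use two theorems of Lévy [13, §§12.15 and 14.2].

- For adapted events, almost surely, the number that occur is bounded if their conditional probabilities have a finite sum. Otherwise it is asymptotic to the partial sums of those probabilities.
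- The conditional probabilities of an event along a filtration converge almost surely to its indicator, if the event is measurable at infinity.

Write $\tau(y)$ for the first time that $M\ge y$, and put $t_k=\tau(m_k)$. *Stage $k$* is the time interval $[t_k,t_{k+1})$. The variables $U_t$ are independent uniforms on $[0,1]$ used for randomization.

**[Proof of Theorem 4.2]**

Let $\Lambda(t)$ be the sum of the probe probabilities of one action before trial $t$. Since $M(t)\le t$, we have $\Lambda(t)=\Omega(t^{3/4})$. Almost surely, each action receives $(1+o(1))\Lambda(t)$ probes, and
$$Z_i(t)=(d_i+o(1))N_i(t).\tag{6}$$
Some drift is nonzero, so $M(t)=\Omega(t^{3/4})$. Below, asymptotic statements refer to a fixed sample path outside a null set, and constants may depend on that path.

**Case 1: $d_{i_0}>0$.** This case is a variant of the proportional rule in [7]. Put
$$d=d_{i_0},\qquad d'=\max\big(0,\max_{i\ne i_0}d_i\big)<d,\qquad y(t)=\frac1t\sum_{u<t}\phi_{i_0}(u)>0.$$
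Then $N_{i_0}(t)\sim ty(t)$. From (6) and $M^{7/10}=o(t)$,
$$\phi_{i_0}(t)\ge y\,\frac{d-o(1)}{dy+d'(1-y)+o(1)}.$$
Given $\varepsilon>0$, there is thus $\zeta>0$ such that, for large $t$,
$$y(t)\le1-\varepsilon\quad\Longrightarrow\quad y(t+1)\ge y(t)\Big(1+\frac\zeta{t+1}\Big).$$
The harmonic series diverges and the steps of $y$ are $O(1/t)$, so $\liminf y\ge1-\varepsilon$. Hence $y\to1$. Then $w_{i_0}\sim dt$ and all other weights are $o(t)$, so $\phi_{i_0}\to1$.

**Case 2: $d_{i_0}=0$.** For $i\ne i_0$ we have $-Z_i=\Omega(t^{3/4})$, so eventually $w_i=0$. The law of the iterated logarithm gives $|Z_{i_0}|=O(t^{0.51})$, whereas $M^{7/10}=\Omega(t^{0.525})$. Eventually $i_0$ is the only action with positive weight, and $\phi_{i_0}\to1$.

**Case 3: all $d_i<0$ and $r\ge3$.** Put $v_i=-d_i$ and $Y_i=-Z_i$. The best action has the smallest $v_i$. By (6), $M(t)=\Theta(t)$ and all weights eventually vanish. Moreover,
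$$\inf_{u\ge t}M(u)\ge(1-o(1))M(t).\tag{7}$$
There are $O(t^{3/4})$ probes and $O(t^{7/8})$ signals before time $t$.

Put $u_k=\tau(m_k^{4/3})$ and $I_k=[u_k,t_{k+1})$. Say that an action *holds stage $k$* if it is the leader throughout $I_k$. In the following steps $k$ is large, $m=m_k$ and $s=s_k$.

*Step 1. On $I_k$, signals are disabled and the main action is the leader.*

By (7), we have $3m\le M<m^2$ on $J=[\tau(4m),t_{k+1})$, so signals are disabled there.

At most one action other than $s$ is ever main in $J$. Indeed, suppose that $i\ne s$ is main at time $u$, and that $j\notin\{i,s\}$ is main for the first time in $J$ at $t>u$. At time $u$ the flag is down and $i$ is the leader, so $Y_j(u)\le M(u)^{4/5}$. Between $u$ and $t$, action $j$ receives only probes. Hence $Y_j(t)=O(t^{4/5})<M(t)$, and $j$ cannot be main.

So all but at most one of the actions other than $s$ have $N_j(t)=O(m+t^{3/4})$ on $J$. On $I_k$ this is $O(t^{3/4})=o(M^{4/5})$, and the flag is down.

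*Step 2. Infinitely many stages $k$ with $s_{k+1}=i_0$ are held.*

Realize trial $t$ as a probe or signal exactly when $U_t$ is below the total probability of these. Put $\delta=\frac12\min_iv_i$, and let $\ell$ be the leader at time $u_k$. Let $E_k$ be the event that, for all $n\ge1$:

- the next $n$ increments of the walk $-S_\ell$ sum to at least $\delta n$;
- at most $\delta n/2$ of the next $n$ variables $U_t$ are below $\delta/4$.

Each requirement says that a random walk with positive drift stays nonnegative. The two are conditionally independent given the past at $u_k$. So the conditional probability of $E_k$ is at least a constant $p_0>0$.

Restrict to indices with $s_{k+1}=i_0$. Each tail union of the $E_k$ has conditional probability at least $p_0$ at arbitrarily late times $u_k$. Every response is eventually observed, so Lévy's second theorem shows that infinitely many of these $E_k$ occur.

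Suppose that $E_k$ occurs and $k$ is large enough that the total probe probability on $I_k$ is below $\delta/4$. If $\ell$ has led during the first $n$ trials of $I_k$, then by Step 1 it has gained at least $\delta(1-\delta/2)n$. Every other action has gained at most $\delta n/2$, which is smaller. By induction, $\ell$ holds stage $k$.

*Step 3. The scores measure ratios of drifts.*

Suppose that $\ell$ holds stage $k-1$, that $t\ge t_k$, and that $\ell$ has been main throughout $[u_{k-1},t)$. Note that $u_{k-1}=O(m^{2/3})$. For $m^{0.7}\le u\le t$ and $j\ne\ell$,
$$N_j(u)=O(m^{2/3}+u^{7/8})=o(u).$$
Thus $\ell$ is the leader at time $t$, and $M(u)\sim v_\ell u$ uniformly in this range. Summing $M(u)^{-1/4}$ gives $\Lambda(t)\sim\frac4{3v_\ell}M(t)^{3/4}$. Every $j\ne\ell$ that has received no signal in $[u_{k-1},t)$ therefore satisfies
$$Y_j(t)=\Big(\frac{v_j}{v_\ell}+o(1)\Big)\frac43M(t)^{3/4},\tag{8}$$
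uniformly in $t$ as $k\to\infty$.

*Step 4. If $i_0$ holds stage $k-1$, it is main forever afterwards.*

Suppose that $i_0$ has been main, with no signals, on $[u_{k-1},t)$. By (8), every $j\ne i_0$ has
$$\tfrac43M^{3/4}<Y_j<M^{4/5}$$
at time $t$. Whichever action is the challenger, signals are disabled and the flag is down. So $i_0$ is main at time $t$, and the claim follows by induction.

*Step 5. If $\ell\ne i_0$ holds stage $k-1$ and $s=i_0$, then $s$ holds stage $k$.*

We first show by induction that $\ell$ stays main until $\tau(3m)$. Step 3 keeps it the leader. On $[t_k,\tau(2m))$, (7) gives $3m_{k-1}<M<2m$. There are no signals, and (8) keeps the flag down. On $[\tau(2m),\tau(3m))$, (7) gives $m\le M<3m$, so the leader is main by definition.

During this time $s$ receives no signal. Since $v_s<v_\ell$, (7) and (8) show that signals are enabled throughout $[\tau(2.5m),\tau(3m))$. This interval contains at least $m/3$ trials.

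Choose $j\notin\{\ell,s\}$, which is possible because $r\ge3$. Its signal probabilities up to $\tau(3m)$ sum to $\Omega(m^{7/8})$. By Lévy's first theorem and (6), both $Y_j$ and $Y_\ell$ are $\Omega(m^{7/8})$ at all later times.

On $[\tau(4m),\tau(m^{1.05}))$ we have $M\ge3m$ and $M^{4/5}\le m^{0.84}$. So the flag is up and $s$ is main.

Now let $\tau(m^{1.05})\le t<t_{k+1}$, and suppose that $s$ has been main since $\tau(4m)$. Every other action has been chosen $O(m+t^{3/4})=o(t)$ times. Hence $s$ is the leader, and it is main whatever the flag. By induction, $s$ holds stage $k$.

Steps 2 and 5 show that $i_0$ holds arbitrarily late stages. By Step 4, eventually $\phi_{i_0}\ge1-rM^{-1/4}$, which tends to 1. ∎

### 4.3 Nearly Logarithmic Regret

**[Proof of Theorem 4.3]**

An applicable exception in Rules 1–3 is taken exactly when $U_t$ is below its stated probability. Fix $\delta<\frac12\min_i|d_i|$, sufficiently small in terms of the environment. In this proof all constants are deterministic.

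With $m=m_k$, call $k$ *good* if the following hold.

(a) For all $i$ and $0\le n\le n'\le m^3$,
$$|S_i(n')-S_i(n)-d_i(n'-n)|\le\delta\max(n'-n,L).$$

(b) For $\rho\in\{m^{-1/2},L/m\}$, every interval of $n\ge m/2$ trials in $[0,m^3]$ contains between $(1-\delta)\rho n$ and $(1+\delta)\rho n$ trials with $U_t<\rho$.

The Hoeffding and Chernoff inequalities, with a union bound, give
$$P(k\text{ is not good})=O\big(m^6e^{-\delta^2L/6}\big).\tag{9}$$
Since $\psi$ is unbounded, this decays faster than every power of $m$.

Let $k$ be large and good. By (a), any $n\ge L$ successive choices of $i$ move its score by at least $|d_i|n/2$ in the direction of $d_i$. Hence $t_{k+1}=O(m^2)<m^3$. Also by (a), no $|Z_i|$ falls more than $L$ below an earlier value, and neither does $M$. A score of size greater than $L$ has the sign of its drift.

*Step 1. Rule 0 selects an incumbent.*

Call $i$ *eligible* if $|Z_i|\ge m/2$. At time $t_k$ all scores have size at most $m+1$. Afterwards $M\ge m-L>11m_{k-1}$, so the leader is chosen whenever $M<m$. Thus only eligible actions are chosen before $\tau(4m)$, and the eligible set cannot grow.

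Let $\ell$ be the first action whose score exceeds $m+1$ in size. It was chosen by Rule 0, so it is the least eligible action, and it remains so until $\tau(4m)$. Other actions can then be chosen only when $M<m$. Their scores therefore still have size at most $m+1$ at $\tau(4m)$.

Call $\ell$ the *incumbent*. If only one action is eligible at $t_k$, it is the incumbent, and no other action is chosen before $\tau(4m)$.

*Step 2. Rules 1–3 are cheap, and Rules 1 and 3 finish.*

The windows of Rules 1–4 are separated by gaps of length $m>L$. Once a window is entered, earlier ones are never revisited.

In $O(L)$ choices a score moves by more than $6L$. With steps of size at most 1, it cannot do so without ending the condition of the rule that moves it. Each of Rules 1–3 therefore makes $O(L)$ exceptional choices. In particular, $\ell$ leads until $\tau(10m)$.

Each of the three windows contains at least $m/2$ consecutive trials. By (b), Rules 1 and 3 have $\Omega(\sqrt m)$ opportunities, far more than they need. So $|D|\le1$ when the test starts, and the stored bit equals $\mathbf 1\{D>\sigma L\}$ at $\tau(10m)$.

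*Step 3. The test is correct.*

The trials with $6m\le M<7m$ include $[\tau(6m+L),\tau(7m))$ and are contained in $[\tau(6m),\tau(7m+L))$. Across either interval $|Z_\ell|$ grows by $m+O(L)$, and all but $O(L)$ trials go to $\ell$. By (a), both intervals have length $(1+O(\delta))m/|d_\ell|$. By (b), Rule 2 has
$$n_0=(1+O(\delta))\,L/|d_\ell|$$
opportunities. It uses $n\le n_0$ of them, with $n=n_0$ unless $|D|$ reaches $2L$. There is no wraparound modulo $6L$, so the final value is $D=d_sn+O(\delta L)$.

- If $n=n_0$, then $D/L=d_s/|d_\ell|+O(\delta)$.
- If $|D|\ge2L$, then $D$ has the sign of $d_s$, and $|d_s|/|d_\ell|\ge2-O(\delta)>1$.

Recall that $\sigma=d_\ell/|d_\ell|$. In both cases, for small $\delta$ and $d_s\ne d_\ell$,
$$D>\sigma L\iff d_s>d_\ell.\tag{10}$$

*Step 4. The stage has a winner.*

If $s=\ell$ or the stored bit is 0, then $\ell$ is chosen from $\tau(10m)$ to the end of the stage. Otherwise $s$ is chosen throughout that time. Indeed, $|Z_\ell|$ stays frozen in $[10m,10m+1]$, so Rule 4 applies whenever $s$ is not itself the leader.

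Call the action so chosen the *winner*. All other scores end the stage with size at most $11m<m_{k+1}/2$. Hence the winner is the only eligible action at $t_{k+1}$. By (10), the winner is $i_0$ whenever $i_0\in\{\ell,s\}$.

*Step 5. Summation over stages.*

Fix a large $k_0$. Let $K\ge k_0$ be the least index from which all stages are good. It is almost surely finite by (9).

One of the stages $K,\dots,K+r-1$ has challenger $i_0$. In every stage $k\ge K+r$, therefore, $i_0$ starts as the only eligible action and wins. In such a stage the other actions are chosen $O(\psi(m_k)\log m_k)$ times, and $\phi_{i_0}\ge1-m_k^{-1/2}$. This proves optimality.

For $k>k_0$, the event $K=k$ implies that $k-1$ is not good. Also $m_{k+r}=m_{k-1}^{2^{r+1}}$. Hence (9) gives $E[t_{K+r}]=O(E[m_{K+r}])<\infty$.

A stage begun by time $T$ has $m_k\le T$, and $\log m_k$ doubles with $k$. Therefore
$$W(T)\le E[t_{K+r}]+O\Big(\sum_{k:\,4\le m_k\le T}\psi(m_k)\log m_k\Big)=O(\psi(T)\log T).\qquad∎$$

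## 5 Discussion

When all actions are worse than the threshold, an optimal LA must act against its own estimators. Optimality gives $Z_{i_0}(t)\sim d_{i_0}t$, while the other scores are $o(t)$. The favored action is then the one whose estimator is most certain that it is bad. This explains why rules that respect the order of the posteriors, such as the β-type and greedy rules, need a condition. Theorem 4.1 shows that, with two actions, giving up that order does not remove the need.

The restriction on the responses in Theorem 4.1 cannot simply be dropped. In the P-model with irrational $\hat\mu$, the exact score determines the numbers of successes and failures, so any rule based on those counts is an output function. The constructions use no such encoding, and they work on the lattice of successes minus failures. The interval search mentioned in [1] keeps additional state, so the lower bound does not apply to it.

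The functions $G_1$ and $G_2$ are existence results, and their constants are not meant for practical use.

## 6 Conclusion

For stationary S-model environments with a unique best action, fixed 2-state Bayesian estimators and a time-invariant output function permit unconditional optimality exactly when there are at least three actions. With two actions, the condition of [1] can be weakened to $c_{i_0}\le\hat\mu$. Beyond that, for two-valued responses symmetric about the threshold, the greedy rule already has the least possible upper limiting share of inferior choices, averaged over the two labelings.

Two questions are not settled here. One is whether the factor $\psi$ in Theorem 4.3 can be removed. The other is the two-action P-model with rational $\hat\mu\ne1/2$.
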